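\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\sgn{\mathop{\rm sgn}}
\def\eps{\varepsilon}
\def\cB{{\cal B}}
\def\cG{{\cal G}}
\def\wh{\widehat}
\def\wt{\widetilde}

\begin{document}

\title{\Large\bf The sharp threshold for joint sign recovery in sparse multivariate regression, without condition number bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several responses are regressed jointly in the hope that their dependence makes weak coefficients easier to find. We determine how much it helps. To each error correlation matrix $\Sigma$ we attach an explicit number $b_*$. When the covariates are incoherent and the nonzero coefficients exceed $(1+\eps)b_*/\sqrt n$, an estimator that does not know $\Sigma$ recovers the signs of the coefficient matrix and of the precision matrix. At $(1-\eps)b_*/\sqrt n$ every estimator fails, even if it is given $\Sigma$. For correlated covariates the two bounds differ by the square root of the variance inflation factor. The results hold under growth conditions on the sparsities and on the largest eigenvalue of $\Sigma$, for partial correlations of the smallest detectable order. The smallest eigenvalue of $\Sigma$ is unrestricted. The threshold can be lower, by a power of $n$, than that of any method that treats the responses separately.
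\end{abstract}

\section{Introduction}

A multivariate regression with $p$ covariates, $q$ responses and Gaussian errors carries two sparsity patterns. The coefficient matrix $B$ tells which covariates act on which responses, and the error precision matrix $\Omega=\Sigma^{-1}$ tells which responses are conditionally dependent. It has been known since Zellner (1962) that correlated errors can improve the estimation of $B$ when its zero pattern is given. When the pattern is to be selected, one would like to know how small the coefficients may be, and how the answer depends on $\Sigma$.

Joint penalized likelihood methods were developed by Rothman et al.\ (2010), Yin and Li (2011) and Lee and Liu (2012). Wang (2013) replaced the joint likelihood by conditional regressions, and his Theorem 1 asserts sign consistency for both matrices. It requires eigenvalue conditions and signals of larger order than $(d_0\log(p+q)/n)^{1/2}/\Lambda_0$, where $d_0$ is the combined sparsity and $\Lambda_0$ is a smallest sparse eigenvalue of the design and of $\Sigma$. Strong dependence thus makes that guarantee worse. Perrot-Dock\`es et al.\ (2018) proved sign consistency of a whitened Lasso under irrepresentability and bounded eigenvalues. For the graph, Chen et al.\ (2016), improving on Cai et al.\ (2013), reached the optimal order $(\log q/n)^{1/2}$ when $\Omega$ has bounded eigenvalues and bounded row sums. Without covariates, Misra et al.\ (2020) removed all eigenvalue conditions for partial correlations of order $(d\log q/n)^{1/2}$, where $d$ bounds the degree.

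Exact constants are available in related models. For independent noise and $s$ signals per response, the threshold is $\sqrt{2\log(pq)}+\sqrt{2\log(sq)}$ in units of $n^{-1/2}$ (Butucea et al., 2018; see Ndaoud and Tsybakov, 2020, for random designs). Gao and Stoev (2020) showed that coordinatewise thresholding has the same boundary under a wide class of dependent errors. Closest to our work is graphlet screening (Jin et al., 2014), which attains the optimal phase diagram for one response and a random support, when the Gram matrix is known, sparse and locally well conditioned. Gao et al.\ (2023) showed that using the minimum signal constraint inside the estimator weakens the eigenvalue conditions needed for subset selection.

In this paper we replace the sufficient condition of Wang (2013) by a threshold with a matching converse for each individual $\Sigma$. To our knowledge it is the first such threshold for multivariate regression with correlated errors. The supports are arbitrary, $\Sigma$ is unknown, and $\Sigma$ may be arbitrarily close to singular. The last point is essential: for well conditioned $\Sigma$ dependence changes only a constant, whereas otherwise it can change the rate. Two tools remove the condition number. One is a greedy fit that is accurate for every linear combination of a few responses, relative to the variance of that combination. The other is a bound on the number of sign patterns that the noise can imitate.

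Section 2 defines the threshold, Section 3 gives the estimator, and Section 4 states the theorems. Section 5 works out two examples and Section 6 concludes. All proofs of theorems are in the Appendix.

\section{Preliminaries}

We observe
\begin{equation}
Y=XB+E, \label{model}
\end{equation}
where $X$ is a fixed $n\times p$ matrix whose columns satisfy $\|x^j\|_2^2=n$, and the rows of $E$ are independent $N_q(0,\Sigma)$. As in Wang (2013), $\Sigma$ is positive definite with unit diagonal. Write $\Omega=\Sigma^{-1}=(\omega_{kl})$, with columns $\Omega_k$, and
$$
\rho_{kl}=\frac{\omega_{kl}}{\sqrt{\omega_{kk}\omega_{ll}}},\qquad \lambda=\Lambda_{\max}(\Sigma),\qquad \ell=\log(pq),\qquad \|w\|_\Sigma=(w^T\Sigma w)^{1/2}.
$$
Each column of $\Omega$ has at most $d\le q$ nonzero entries, the diagonal included. The graph $\cG$ joins $k\ne l$ when $\omega_{kl}\neq0$, and $\bar T$ denotes a set $T$ of responses together with its neighbors. For $1\le s\le p$, the class $\cB(s,b)$ consists of the $p\times q$ matrices with at most $s$ nonzero entries per column, each of absolute value at least $b/\sqrt n$. Vectors indexed by a subset of the responses are extended by zeros when convenient.

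The dependence enters through the numbers
\begin{equation}
m_k=\min\big\{u^T\Omega u:\ u_k\ne0,\ \ |u_l|\in\{0\}\cup[1,\infty)\ \mbox{for all } l\big\}. \label{mk}
\end{equation}
Since $u_k^2\le u^T\Omega u$ by the Cauchy--Schwarz inequality, $1\le m_k\le\omega_{kk}$. Order them as $m_{(1)}\le\dots\le m_{(q)}$ and define
\begin{equation}
b_*=\max\left\{2\sqrt{2\log(sq)},\ \ \max_{1\le N\le q}\frac{\sqrt{2\log(pN)}+\sqrt{2\log(sN)}}{\sqrt{m_{(N)}}}\right\}. \label{bstar}
\end{equation}
The second term is the cost of finding a group of signals among $p$ covariates, and dependence reduces it. The first is the cost of telling zero from nonzero entries in the presence of other signals, and dependence does not reduce it. We always have
\begin{equation}
8\log q\le b_*^2\le\big(\sqrt{2\log(pq)}+\sqrt{2\log(sq)}\big)^2\le 8\ell, \label{range}
\end{equation}
with equality in the middle when $\Sigma=I$.

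\section{Proposed Methodology}

The inputs are $s$, $d$, a signal level $b$ and a positive integer $L$. Put $r=\min(q,Ld)$. We also use a matrix $V=(v^1,\dots,v^p)$ of score vectors, computed from $X$ alone, such that
\begin{equation}
(v^j)^Tx^j=n,\qquad |(v^j)^Tx^{j'}|\le n\mu\ \ (j'\ne j),\qquad \|v^j\|_2^2\le n\nu^2. \label{score}
\end{equation}
Necessarily $\nu\ge1$. If $X$ has mutual coherence $\mu$, we take $V=X$ and $\nu=1$. In general $v^j$ is found by minimizing $\|v^j\|_2$ under the first two constraints, as in Zhang and Zhang (2014) and Javanmard and Montanari (2014). Put $t=3\nu(r\ell/n)^{1/2}$.

The basic operation is a {\it local fit} of a set $A$ of at most $r$ responses. Start from $J=\emptyset$. Given $J$, let $\wh B^A$ be the $p\times|A|$ matrix that equals $(V_J^TX_J)^{-1}V_J^TY_A$ in the rows $J$ and zero elsewhere. Let $R=Y_A-X\wh B^A$ and $c_j=n^{-1/2}\|P_Rv^j\|_2$, where $P_R$ projects onto the column space of $R$. If $\max_jc_j\le8t$ or $|J|=sr$, stop. Otherwise add a maximizer of $c_j$ to $J$ and repeat. The outputs are
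$$
\wh\Sigma^A=n^{-1}R^TR,\qquad Z^A=\nu^{-1}\sqrt n\,\big(\wh B^A+n^{-1}V^TR\big).
$$
We write $Z_j^A$ for the $j$-th row of $Z^A$, as a column vector. The selection rule is a form of rank aware matching pursuit (Davies and Eldar, 2012). It is invariant under invertible linear transformations of $Y_A$, so near singularity of $\Sigma$ does it no harm.

\medskip\hrule\medskip
\noindent{\it Algorithm 1}:

\noindent{\it Step 1.} For each $k$, maximize $2w_k-w^T\wh\Sigma^Aw$ over sets $A\ni k$ with $|A|\le d$ and vectors $w$ supported on $A$. Call the solution $(A_k,w^k)$, and let
$$
\check\omega_{kl}=w^k_l+w^l_k-(w^k)^T\wh\Sigma^{A_k\cup A_l}w^l,\qquad \check\rho_{kl}=\check\omega_{kl}/\sqrt{\check\omega_{kk}\check\omega_{ll}}.
$$
Form $\wh\Omega$ from $(\check\omega_{kl})$ by deleting the off-diagonal entries with $\sqrt n|\check\rho_{kl}|\le2\sqrt{\log q}+2$. The remaining steps use the graph of $\wh\Omega$.

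\noindent{\it Step 2.} For each $j$, call $k$ a candidate if $|Z_j^{\{k\}}|\ge b/2$. Call the connected components of the set of candidates the clusters of row $j$.

\noindent{\it Step 3.} Keep every cluster with more than $L$ elements. For any other cluster $T$ of row $j$, let $\wh\Theta=(\wh\Sigma^{\bar T})^{-1}$. Let $\wh u$ minimize $u^T\wh\Theta u$ over the vectors supported on $T$ with $u_k\sgn(Z_j^{\{k\}})\ge1$ for all $k\in T$. Keep $T$ if and only if
\begin{equation}
b\,\wh u^T\wh\Theta Z_j^{\bar T}-\tfrac12b^2\,\wh u^T\wh\Theta\wh u\ \ge\ \log(p/s). \label{test}
\end{equation}
Set $\wh B_{jk}=\nu Z_j^{\{k\}}/\sqrt n$ on the clusters kept, and $\wh B_{jk}=0$ elsewhere.
\medskip\hrule\medskip

If some operation is undefined, the algorithm returns zero matrices. Step 1 combines exhaustive neighborhood search, as in Misra et al.\ (2020), with the bias correction of Jankov\'a and van de Geer (2015). Working on connected components follows Jin et al.\ (2014). The rule (\ref{test}) is a likelihood ratio test of zero against the least favorable signal with the observed signs.

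Steps 2 and 3 run in polynomial time, since each cluster needs one local fit and one convex quadratic program. Step 1 needs $O(q^d+q^2)$ local fits, so the whole algorithm is polynomial for bounded $d$. Any consistent estimator of $\cG$ may replace Step 1, for example that of Chen et al.\ (2016) under their conditions.

\section{Asymptotic properties}

Fix $\eps\in(0,1)$ and $a\ge1$. Everything else may depend on $n$. We use the following conditions.

\begin{enumerate}
\item[(A1)] $b_*\to\infty$ and $L\ge\min\{q,\ 81\lambda\ell/(\eps b_*)^2\}$.
\item[(A2)] $\Lambda_{\max}(n^{-1}X_J^TX_J)\le a$ whenever $|J|\le\sqrt n$, and (\ref{score}) holds with $\mu\le a(\ell/n)^{1/2}$ and $\nu\le a$.
\item[(A3)] $sr^2\ell=o(\sqrt n)$.
\item[(A4)] $q\to\infty$, and $\sqrt n|\rho_{kl}|\ge(1+\eps)\big(2\sqrt{\log q}+\sqrt{2\log(qd)}\big)$ for every edge of $\cG$.
\end{enumerate}

Condition (A1) concerns tuning. Any $L\ge\min(q,\lambda\ell)$ is eventually admissible. If $\Sigma$ is well conditioned, then $b_*^2\asymp\ell$, a constant $L$ is admissible, and $r=O(d)$. Condition (A2) holds with probability tending to one, for large enough $a$ and $\ell=o(\sqrt n)$, when $X$ is obtained by normalizing i.i.d.\ centered sub-Gaussian rows with a well conditioned correlation matrix $C$. In that case $\nu^2=(1+o(1))\max_j(C^{-1})_{jj}$ is attainable, and $\nu=1$ when $C=I$. Condition (A4) has the order that Wang et al.\ (2010) showed to be necessary, and its constant is no larger than that of Chen et al.\ (2016). No condition involves $\Lambda_{\min}(\Sigma)$, a norm of $\Omega$, or an upper bound on the entries of $B$.

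\begin{theorem}\label{upper}
(Selection consistency) Assume (A1)--(A4) and
$$
b\ge(1+\eps)b_*+9\sqrt{\log(4r)}.
$$
Then Algorithm 1 satisfies
$$
\sup_{B\in\cB(s,\nu b)}P\big(\sgn(\wh B)\ne\sgn(B)\ \mbox{or}\ \sgn(\wh\Omega)\ne\sgn(\Omega)\big)\longrightarrow0 .
$$
If $d=q$ and Steps 2 and 3 use the complete graph, the conclusion for $\wh B$ holds without (A4).
\end{theorem}

\begin{theorem}\label{lower}
(Sharpness) Assume (A1)--(A3), $\log r=o(b_*^2)$ and $0<b\le(1-\eps)b_*$. Then every estimator $\wt B$, which may depend on $X$, $\Sigma$, $s$ and $b$, satisfies
$$
\sup_{B\in\cB(s,b)}P\big(\sgn(\wt B)\ne\sgn(B)\big)\longrightarrow1 .
$$
\end{theorem}

When $\log r=o(b_*^2)$, the critical coefficient size therefore lies between $b_*/\sqrt n$ and $\nu b_*/\sqrt n$, up to factors $1+o(1)$. It is exactly $b_*/\sqrt n$ for incoherent designs. With the smallest admissible $L$, the condition on $r$ holds if $\log(d\lambda\ell)=o(b_*^2)$. It also holds for {\it every} correlation matrix if $\log q=o(b_*^2)$, and then the last sentence of Theorem \ref{upper} gives a polynomial time method as soon as $sq^2\ell=o(\sqrt n)$. Even without this condition, (\ref{range}) shows that Theorem \ref{upper} with $\eps=1/2$ applies whenever $b\ge5b_*$.

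The two sparsities are added in Wang (2013), but multiplied in (A3). Some product is unavoidable once the condition number is free.

\begin{theorem}\label{product}
(Sample size) Let $3\le d\le q$ and $n\le s(d-1)$, let $X$ have rank $n$, and let $b$ be arbitrary. Consider all $B\in\cB(s,b)$ and all $\Sigma$ as in Section 2 with $\lambda\le3$ and $|\rho_{kl}|\ge1/2$ on every edge. For every estimator $\wt\Omega$, the infimum of $P(\sgn(\wt\Omega)=\sgn(\Omega))$ over this class is at most $1/2$.
\end{theorem}

\section{Examples}

In both examples the design is incoherent and $0<\varrho<1$.

\subsection{Autoregressive responses}

Let $\Sigma_{kl}=\varrho^{|k-l|}$ with $q(1-\varrho)^2\ge2$. Then $d=3$, $\lambda\le2/(1-\varrho)$, and
$$
(1-\varrho^2)u^T\Omega u=(1-\varrho)^2\sum_ku_k^2+\varrho\sum_{k<q}(u_k-u_{k+1})^2+\varrho(1-\varrho)(u_1^2+u_q^2).
$$
The minimum in (\ref{mk}) is thus attained at the indicator of an interval, and
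$$
(1-\varrho^2)m_k=1+\min\big\{\varrho^2,\ (1-\varrho)^2\min(k-1,q-k)\big\}.
$$
Take $\log p\asymp n^{1/4}$, $q=n$, $s\le n^{1/25}$ and $1-\varrho=n^{-1/25}$. Then $b_*^2\sim4(1-\varrho)\log p$. We may choose $r\asymp n^{2/25}$, so that $sr^2\ell=O(n^{9/20})$ and Theorems \ref{upper} and \ref{lower} apply. A method that treats the responses separately must succeed on the first response alone. By Theorem \ref{lower} with $q=1$, it needs $b^2\ge(2-o(1))\log p$. Algorithm 1 lowers the required squared signal by the factor $n^{1/25}/2$ in polynomial time, and no method gains more.

\subsection{Paired responses}

Let the errors form independent pairs, each with correlation $\varrho$. Comparing supports of sizes one and two gives
$$
m_k=\min\{(1-\varrho^2)^{-1},\ 2/(1+\varrho)\}.
$$
This is largest at $\varrho=1/2$ and returns to $1$ as $\varrho\to1$, although the conditional variance $1/\omega_{kk}$ tends to zero. Hence the noise level of the conditional regressions does not determine the threshold. Here $d=2$ and $\lambda\le2$, and the theorems allow $1-\varrho$ to vanish at any speed.

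\section{Summary}

The minimal coefficient size for joint sign recovery is given by (\ref{bstar}), and it is attained without knowing $\Sigma$ or bounding its smallest eigenvalue. Some limits should be stated. The constant is exact only when $\nu\to1$ and $\log r=o(b_*^2)$, and we do not claim that the constant in (A4) is optimal. Condition (A2) is not implied by a restricted eigenvalue condition. Condition (A3) restricts $d$ more than the results for well conditioned models do, and there is a gap between it and Theorem \ref{product}. Finally, the algorithm takes $s$, $d$, $b$ and $L$ as inputs, and we have not studied adaptation to them.

\section*{Appendix}

Throughout, $n$ is large. All $O(\cdot)$ and $o(\cdot)$ terms are uniform in $B$ and in the indices, sets and vectors involved. Put
$$
\wt\Sigma=E^TE/n,\qquad \theta=\sqrt nB/\nu,\qquad \xi=V^TE/(\nu\sqrt n),\qquad \delta=srt^2 .
$$
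Each row $\xi_j$ is centered Gaussian with covariance $\kappa_j\Sigma$ for some $\kappa_j\le1$. By (A2) and (A3),
\begin{equation}
\sqrt n\,\delta\to0,\qquad srt\to0,\qquad sr\mu\to0,\qquad \sqrt n\,sr\mu t\to0,\qquad t\sqrt{r\ell}\to0. \label{small}
\end{equation}
By (A1) and (\ref{range}), $L\ge\min(q,10\lambda)$. Hence $r\ge\min(q,3d)$ and $r\ge\lambda$.

A {\it pattern} $\pi=(T,\chi)$ consists of a connected set $T$ in $\cG$ with $1\le|T|\le L$ and signs $\chi\in\{-1,1\}^T$. Note that $|\bar T|\le r$. Its {\it cell} is the closed convex set of vectors $u$ supported on $T$ with $\chi_ku_k\ge1$ for $k\in T$. Let $u_\pi$ minimize $u^T\Omega u$ over the cell, and let $m(\pi)$ be the minimum. We write $k\in\pi$ for $k\in T$. In that case $m(\pi)\ge m_k\ge1$.

\bigskip
\noindent{\bf Proof of Theorem \ref{upper}:} Lemma \ref{fit} below shows that, with probability tending to one, the following hold for all $j$, all $A$ with $|A|\le r$ and all $w$ supported on $A$:
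\begin{align}
|w^T(\wt\Sigma-\Sigma)w|&\le3t\|w\|_\Sigma^2, & |\xi_j^Tw|&\le3\sqrt{r\ell}\,\|w\|_\Sigma, \label{e1}\\
|w^T(\wh\Sigma^A-\wt\Sigma_{AA})w|&=O(\delta)\|w\|_\Sigma^2, & |(Z_j^A-\theta_j-\xi_j)^Tw|&=o(1)\|w\|_\Sigma. \label{e2}
\end{align}
The matrices are symmetric, so the quadratic bounds imply the corresponding bilinear bounds for two vectors supported on $A$. We intersect this event with a few others. All probabilities are unconditional.

\medskip
\noindent{\it The graph.} Let $h^k=w^k-\Omega_k$. The vector $\Omega_k$ is feasible in Step 1 and $\|\Omega_k\|_\Sigma^2=\omega_{kk}$. Compare its objective value with that of $w^k$. Using (\ref{e2}) and $h^k_k=(h^k)^T\Sigma\Omega_k$, we obtain
$$
(h^k)^T\wt\Sigma h^k\le-2(h^k)^T(\wt\Sigma-\Sigma)\Omega_k+O(\delta)\big(\|h^k\|_\Sigma^2+\omega_{kk}\big).
$$
By (\ref{e1}) and $t^2\le\delta$, it follows that $\|h^k\|_\Sigma^2=O(\delta)\omega_{kk}$. Next,
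\begin{align*}
w^k_l+w^l_k-(w^k)^T\wt\Sigma w^l={}&\omega_{kl}-\Omega_k^T(\wt\Sigma-\Sigma)\Omega_l\\
&-(h^k)^T(\wt\Sigma-\Sigma)\Omega_l-\Omega_k^T(\wt\Sigma-\Sigma)h^l-(h^k)^T\wt\Sigma h^l .
\end{align*}
Each term in the second line is $O(\delta)\sqrt{\omega_{kk}\omega_{ll}}$, by (\ref{e1}) on sets of size at most $3d$ and, for the last term, the Cauchy--Schwarz inequality. With (\ref{e2}) and (\ref{small}) this gives
\begin{equation}
\frac{\check\omega_{kl}}{\sqrt{\omega_{kk}\omega_{ll}}}=\rho_{kl}-W_{kl}+o(n^{-1/2}),\qquad W_{kl}=\frac{\Omega_k^T(\wt\Sigma-\Sigma)\Omega_l}{\sqrt{\omega_{kk}\omega_{ll}}}. \label{lin}
\end{equation}

The variable $W_{kl}$ is a centered average of $n$ products of standard normals with correlation $\rho_{kl}$. It is distributed as $\sum_i\alpha_i(g_i^2-1)$, where the $g_i$ are independent standard normals and each of the two weights $(\rho_{kl}\pm1)/(2n)$ occurs $n$ times. Such a sum exceeds $2\|\alpha\|_2\sqrt x+2\|\alpha\|_\infty x$ in absolute value with probability at most $2e^{-x}$ (Boucheron et al., 2013, Chapter 2). Thus
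$$
P\Big(\sqrt n|W_{kl}|>z\sqrt{1+\rho_{kl}^2}+z^2/\sqrt n\Big)\le2e^{-z^2/2}.
$$
Apply this with $z=2\sqrt{\log q}+1$ to all pairs, and with $z=\sqrt{2\log(qd)}+1$ to the edges. The total failure probability tends to zero because $q\to\infty$. By (\ref{lin}), $\check\omega_{kk}/\omega_{kk}=1+O(\sqrt{\ell/n})$. Consequently, non-edges satisfy $\sqrt n|\check\rho_{kl}|\le2\sqrt{\log q}+1+o(1)$, and edges satisfy
$$
\sqrt n|\check\rho_{kl}-\rho_{kl}|\le\sqrt{2\log(qd)}+1+o(1)+o(\sqrt n|\rho_{kl}|).
$$
Condition (A4) now gives $\sgn(\wh\Omega)=\sgn(\Omega)$.

The rest of the proof, including Lemma \ref{count}, uses only that $\cG$ is a fixed graph of degree at most $d-1$ containing the edges of $\Omega$. It therefore also proves the last sentence of the theorem.

\medskip
\noindent{\it The candidates.} Put $\gamma=b-b_*$. Then $\gamma\ge\eps b_*\to\infty$, $\gamma\ge\eps b/2$ and $\gamma^2\ge81\log(4r)$. Let $S_j$ be the support of $\theta_j$. There are at most $sqd$ pairs $(j,k)$ with $k\in\bar S_j$. Except with probability $2de^{-\gamma^2/18}\to0$, all of them satisfy
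$$
|\xi_{jk}|\le\sqrt{2\log(sq)}+\gamma/3\le b/2-\gamma/6 .
$$
By (\ref{e2}), every $k\in S_j$ is then a candidate with the correct sign, and no $k\in\bar S_j\setminus S_j$ is a candidate. So every cluster $T$ of row $j$ is of one of two kinds. A {\it true} cluster is a component of $S_j$, and $\theta_j$ vanishes on $\bar T\setminus T$. For a {\it false} cluster, $\theta_j$ vanishes on all of $\bar T$.

To bound the size of false clusters, let $f(x)^2=\sum_k(|x_k|-\sqrt{2\log q})_+^2$ with $f\ge0$. For a standard normal $g$ and $z\ge0$ we have ${\rm E}(|g|-z)_+^2\le e^{-z^2/2}$, so ${\rm E}f(\xi_j)\le1$. Moreover $f(\xi_j)$ is a $\sqrt\lambda$-Lipschitz function of a standard Gaussian vector. By Gaussian concentration, $\max_jf(\xi_j)\le3\sqrt{\lambda\ell}$ except with probability $pe^{-2\ell}$. A candidate outside $S_j$ has $|\xi_{jk}|\ge b/2-o(1)\ge\sqrt{2\log q}+\gamma/3$. Each row therefore has at most $\min(q,81\lambda\ell/\gamma^2)\le L$ such candidates. Hence every false cluster is tested, and it remains to show that (\ref{test}) makes no error.

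\medskip
\noindent{\it The test statistic.} Let $T$ be a tested cluster of row $j$ and $\pi$ its pattern. Write $u=u_\pi$, $m=m(\pi)$, $A=\bar T$ and $\Theta=\Sigma_{AA}^{-1}$. If $x$ is supported on $T$, then $\Omega x$ is supported on $A$, and so $\Theta x=\Omega x$. In particular $u$ minimizes $\|x\|_\Theta^2=x^T\Theta x$ over the cell.

By (\ref{e1}), (\ref{e2}) and $\delta=o(t)$, we have $|x^T(\wh\Theta-\Theta)y|=O(t)\|x\|_\Theta\|y\|_\Theta$ for all $x,y\in\mathbb R^A$. Hence $\wh m:=\wh u^T\wh\Theta\wh u=(1+O(t))m$. The first order conditions $u^T\Theta(\wh u-u)\ge0$ and $\wh u^T\wh\Theta(u-\wh u)\ge0$ give
$$
\|\wh u-u\|_\Theta^2\le\wh u^T(\Theta-\wh\Theta)(\wh u-u),\qquad\mbox{so}\qquad\|\wh u-u\|_\Theta=O(t\sqrt m).
$$
By duality, the right-hand bounds in (\ref{e1}) and (\ref{e2}) say that $\|\xi_{j,A}\|_\Theta\le3\sqrt{r\ell}$ and $\|Z_j^A-\theta_{j,A}-\xi_{j,A}\|_\Theta=o(1)$. Using (\ref{small}), we conclude that
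$$
\wh u^T\wh\Theta(Z_j^A-\theta_{j,A})=\sqrt m\,\big(g_{j\pi}+o(1)\big),\qquad g_{j\pi}:=u_\pi^T\Omega\xi_j/\sqrt{m(\pi)} .
$$
For fixed $(j,\pi)$, the variable $g_{j\pi}$ is centered normal with variance at most one.

For a false cluster, $\theta_{j,A}=0$. For a true cluster, $\theta_{j,A}/b$ lies in the cell, so $\wh u^T\wh\Theta\theta_{j,A}\ge b\wh m$ by the first order condition for $\wh u$. Put $D=b\sqrt m$ and $\varphi_\pm(D)=D/2\pm\log(p/s)/D$. An error of (\ref{test}) then implies
\begin{equation}
g_{j\pi}\ge\varphi_+(D)-o(D)\quad(T\mbox{ false}),\qquad -g_{j\pi}\ge\varphi_-(D)-o(D)\quad(T\mbox{ true}), \label{err}
\end{equation}
where the $o(D)$ terms can be taken nonrandom.

\medskip
\noindent{\it The union bound.} Label the responses so that $m_k=m_{(k)}$. For $k\in\pi$, put $\alpha=\sqrt{2\log(pk)}$ and $\alpha'=\sqrt{2\log(sk)}$. By (\ref{bstar}), $D\ge\alpha+\alpha'+\gamma\sqrt m$. We have $\varphi_-(\alpha+\alpha')=\alpha'$ and $\varphi_-'\ge1/2$, so
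$$
\varphi_-(D)\ge\alpha'+\gamma\sqrt m/2 .
$$
This is also clear when $\alpha=0$. In addition $\varphi_+^2-\varphi_-^2=\alpha^2-\alpha'^2$ and $0\le\varphi_-(D)\le\varphi_+(D)\le D\le2\gamma\sqrt m/\eps$. The two thresholds in (\ref{err}) are therefore positive, and their squares are at least $\alpha^2+\gamma^2m/5$ and $\alpha'^2+\gamma^2m/5$. For fixed $(j,\pi)$, the two events have probabilities at most
$$
(pk)^{-1}e^{-\gamma^2m(\pi)/10}\qquad\mbox{and}\qquad(sk)^{-1}e^{-\gamma^2m(\pi)/10}.
$$
Sum the first bound over all rows and patterns. Sum the second over the signed components of the sets $S_j$, which are nonrandom, and at most $s$ of which contain a given $k$. The total is at most
$$
2\sum_{k=1}^q\frac1k\sum_{\pi\ni k}e^{-\gamma^2m(\pi)/10}\le2e^{-\gamma^2/20}\sum_{k=1}^q\frac1k\sum_{\pi\ni k}(4r)^{-4m(\pi)}\le4(1+\log q)e^{-\gamma^2/20},
$$
by Lemma \ref{count}. This tends to zero since $\log q\le b_*^2\le\gamma^2/\eps^2$. \hfill$\Box$

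\begin{lemma}\label{fit}
Under (A1)--(A3), the bounds (\ref{e1}) and (\ref{e2}) hold simultaneously with probability tending to one.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{fit}:} For $1\le|A|\le r$, the matrix $G=E_A\Sigma_{AA}^{-1/2}$ has independent standard normal entries. Its singular values lie within $\sqrt r+z$ of $\sqrt n$ except with probability $2e^{-z^2/2}$ (Davidson and Szarek, 2001). For fixed $v$, $\|G^Tv\|_2\le(\sqrt r+z)\|v\|_2$ except with probability $e^{-z^2/2}$. Take $z=2\sqrt{r\ell}$, and use a union bound over at most $q^r$ sets and the $2p$ vectors $v^j,x^j$. Except with probability $4e^{-r\ell}$, we obtain (\ref{e1}) and
$$
\|V^TEw\|_\infty\le nt\|w\|_\Sigma,\qquad\|X^TEw\|_\infty\le nt\|w\|_\Sigma
$$
for all $w$ with at most $r$ nonzero entries. The rest of the argument is deterministic and adapts the analysis of matching pursuit by Tropp (2004).

Let $J_A$ be the set of nonzero rows of $B_A$, so $|J_A|\le sr$. We show by induction that $J\subset J_A$. Suppose this holds at the current stage. The matrix $V_J^TX_J$ is invertible by diagonal dominance. For $w$ supported on $A$ with $\|w\|_\Sigma=1$, put $\Delta=(B_A-\wh B^A)w$ and $\zeta=\|\Delta\|_\infty$. Then $\Delta$ is supported on $J_A$ and $Rw=X\Delta+Ew$. Therefore
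\begin{equation}
\|n^{-1}V^TRw-\Delta\|_\infty\le sr\mu\zeta+t\le\zeta/8+t,\qquad\big|n^{-1/2}\|Rw\|_2-1\big|\le3t+sr\zeta. \label{greedy}
\end{equation}

Suppose the largest score $c_j$ exceeds $8t$, and choose $w$ with $c_j=|(v^j)^TRw|/(\sqrt n\|Rw\|_2)$. Then $j$ also maximizes $|(v^{j'})^TRw|$ over $j'$. If $\zeta\le3t$, then (\ref{greedy}) and (\ref{small}) give $c_j\le5t$, a contradiction. Hence $\zeta>3t$, and
$$
\max_{j'\in J_A}n^{-1}|(v^{j'})^TRw|\ge7\zeta/8-t>\zeta/8+t\ge\max_{j'\notin J_A}n^{-1}|(v^{j'})^TRw| .
$$
So $j\in J_A$, and $j\notin J$ because $V_J^TR=0$. This completes the induction. It also shows that $\max_jc_j\le8t$ at termination, even if $|J|=sr$.

At termination, (\ref{greedy}) gives $7\zeta/8-t\le8t(1+3t+sr\zeta)$ for every $w$, so $\zeta\le11t$. Since $sr\le\sqrt n$, (A2) yields
$$
|w^T(\wh\Sigma^A-\wt\Sigma_{AA})w|\le n^{-1}\|X\Delta\|_2^2+2n^{-1}|\Delta^TX^TEw|\le asr\zeta^2+2sr\zeta t=O(\delta).
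$$
Finally, $(Z^A-\theta_A-\xi_A)w=\nu^{-1}\sqrt n(n^{-1}V^TX-I)\Delta$. Its entries are bounded by $11\sqrt n\,sr\mu t=o(1)$. \hfill$\Box$

\begin{lemma}\label{count}
For every positive definite correlation matrix $\Sigma$ and every $k$,
$$
\sum_{\pi\ni k}(4r)^{-4m(\pi)}\le2 .
$$
\end{lemma}

\noindent{\bf Proof of Lemma \ref{count}:} We localize the Gaussian shift argument used to prove the dual Sudakov inequality (Ledoux and Talagrand, 1991, Section 3.3). Let $g\sim N_q(0,\tau^2\Sigma)$ with $\tau^{-2}=8\log(4r)$. For $\pi=(T,\chi)$, let
$$
K_\pi=\{x:|x_l|<1/2\mbox{ for all }l\in\bar T\}.
$$
Then $P(g\in K_\pi)\ge1-2re^{-1/(8\tau^2)}=1/2$. Since $K_\pi$ is symmetric,
$$
P(g\in u_\pi+K_\pi)=e^{-m(\pi)/(2\tau^2)}\,{\rm E}\big[1_{K_\pi}(g)\cosh(u_\pi^T\Omega g/\tau^2)\big]\ge\tfrac12(4r)^{-4m(\pi)} .
$$
If $k\in\pi$ and $g\in u_\pi+K_\pi$, then $T$ is the component of $\{l:|g_l|>1/2\}$ containing $k$, and $\chi=\sgn(g_T)$. These events are thus disjoint for distinct $\pi\ni k$, and their probabilities sum to at most one. \hfill$\Box$

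\bigskip
\noindent{\bf Proof of Theorem \ref{lower}:} We construct subfamilies of $\cB(s,b)$ to which Lemma \ref{bayes} below applies. The matrix $Y\Omega^{1/2}$ is $XB\Omega^{1/2}$ plus standard Gaussian noise. Adding $bu^T/\sqrt n$ to row $j$ of $B$ shifts its mean by a matrix $h(j,u)$, and
\begin{equation}
\langle h(j,u),h(j',u')\rangle=b^2\cdot n^{-1}(x^j)^Tx^{j'}\cdot u^T\Omega u'. \label{ip}
\end{equation}

Let $\eta=1/b_*$. For each $j$, at most $a^2b_*^2$ other columns satisfy $|(x^j)^Tx^{j'}|>n\eta$. Otherwise some matrix $n^{-1}X_J^TX_J$ with $|J|\le a^2b_*^2+2\le\sqrt n$ would have a column of norm greater than $a$, contrary to (A2). Greedy selection thus gives $p'\ge p/(1+a^2b_*^2)$ columns with pairwise cosines at most $\eta$ in absolute value. We use only these covariates, and put $s'=\min(s,p')$. Both $\log(p/p')$ and $\log(s/s')$ are $o(b_*^2)$.

\medskip
\noindent{\it Case 1: $b_*=2\sqrt{2\log(sq)}$.} The restricted invertibility theorem, in the form of Spielman and Srivastava (2012), states that a correlation matrix $\Sigma$ has a principal submatrix of order $\lfloor\eta^2q/\lambda\rfloor$ with smallest eigenvalue at least $(1-\eta)^2$. Let $Q$ be its index set, or a singleton if this order is zero. Then $|Q|\ge\eta^2q/(2\lambda)$. As $\lambda\le r$, we have $\log(q/|Q|)=o(b_*^2)$.

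For $k\in Q$, let $u^k$ be the column of $\Sigma_{\cdot Q}\Sigma_{QQ}^{-1}$ indexed by $k$. On $Q$ it equals the $k$-th unit vector, and $(u^k)^T\Omega u^l=(\Sigma_{QQ}^{-1})_{kl}$. The matrix $\Sigma_{QQ}^{-1}$ has diagonal entries at least $1$ and eigenvalues at most $(1-\eta)^{-2}$. Its diagonal entries are therefore $1+o(1)$, and its other entries are $o(1)$.

Fix a set $J$ of $s'$ covariates. Let $B_0$ equal a large constant on $J\times Q^c$ and zero elsewhere. For each $(j,k)\in J\times Q$, either add $b(u^k)^T/\sqrt n$ to row $j$ or do not. If the constant is large enough, all resulting matrices lie in $\cB(s,b)$. Their signs on $J\times Q$ reveal the choices. Take $M=s'|Q|$ and $H=1$ in Lemma \ref{bayes}, so that $\alpha+\alpha'=(1-o(1))b_*$. By (\ref{ip}), the shifts have norms $(1+o(1))b$ and cosines $o(1)$. The lemma gives the result.

\medskip
\noindent{\it Case 2: $b_*\sqrt m=\sqrt{2\log(pN)}+\sqrt{2\log(sN)}$ for some $N$, where $m=m_{(N)}$.} Let $m_k\le m$, and let $u$ attain the minimum in (\ref{mk}). Its support is connected, since $u^T\Omega u$ is a sum of positive terms over the components of the support. The support has at most $\|u\|_2^2\le\lambda m\le8\lambda\ell/b_*^2$ elements and at most $q$, hence at most $L$. Thus the patterns with $m(\pi)\le m$ cover at least $N$ responses.

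Among these patterns choose a maximal family whose supports are pairwise disjoint and nonadjacent. By Lemma \ref{count}, each response lies in at most $2(4r)^{4m}$ patterns with $m(\pi)\le m$. Those that meet a given $\bar T$ therefore cover at most $2r^2(4r)^{4m}\le(4r)^{6m}$ responses. By maximality, the family has $N'\ge N(4r)^{-6m}$ members.

Form $s'$ disjoint blocks of $H=\lfloor p'/s'\rfloor$ covariates, and start from $B=0$. For each of the $M=s'N'$ pairs of a block and a chosen pattern $\pi$, either do nothing or add $bu_\pi^T/\sqrt n$ to one row of the block. All resulting matrices lie in $\cB(s,b)$, and their signs reveal the choices. By (\ref{ip}), the shifts have norms at most $b\sqrt m$. They are orthogonal for different patterns, and have cosines at most $\eta$ in absolute value for different blocks. Since $MH\ge p'N'/2$ and $m\log(4r)=o(mb_*^2)$,
$$
\sqrt{2\log(MH)}+\sqrt{2\log M}\ge(1-o(1))b_*\sqrt m .
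$$
Lemma \ref{bayes} again gives the result. \hfill$\Box$

\begin{lemma}\label{bayes}
Let $y=y_0+\sum_{i=1}^Mh_{i,x_i}+z$, where $z$ is a standard Gaussian vector, $x\in\{0,\dots,H\}^M$ is unknown and $h_{i,0}=0$. Put $\alpha=\sqrt{2\log(MH)}$ and $\alpha'=\sqrt{2\log M}$, and suppose $\alpha\to\infty$. Suppose that for a fixed $\eps'>0$ and all $j\ge1$,
$$
0<\|h_{i,j}\|\le(1-\eps')(\alpha+\alpha'),
$$
and that the cosines between these vectors for distinct $i$ are at most $\eta'\to0$ in absolute value. Then $\min_xP_x(\wh x=x)\to0$ for every estimator $\wh x$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{bayes}:} Let $H'=\max(1,H/\alpha)$. Draw the $x_i$ independently, with weight $H'$ on $0$ and weight $1$ on every other value. If $H\ge\alpha$, then $P(x_i=0)=1/(1+\alpha)$. Otherwise $P(x_i=0)\le1/2$ and $M\ge e^{\alpha^2/2}/\alpha$. By Markov's inequality in the first case and Chebyshev's in the second, at least $M/3$ coordinates are nonzero with probability tending to one.

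Let $x_i\ne0$, $h=h_{i,x_i}$ and $g_i=-\langle z,h\rangle/\|h\|$. Replacing $x_i$ by $0$ strictly increases the posterior probability if $g_i>\|h\|/2-\log H'/\|h\|$. Since $\log H'\ge\max\{0,(\alpha^2-\alpha'^2)/2-\log\alpha\}$, this threshold is at most
$$
\frac{(1-\eps')(\alpha+\alpha')}2-\frac{\log H'}{\alpha+\alpha'}\le\alpha'-\frac{\eps'\alpha}2+o(1).
$$
Given $x$, the $g_i$ are standard normal with correlations at most $\eta'$. By Slepian's inequality, their maximum stochastically dominates $\sqrt{\eta'}g_0'+\sqrt{1-\eta'}\max_ig_i'$, where the $g_i'$ are independent standard normals. With at least $M/3$ terms, this is at least $\alpha'-o_P(\alpha)$. So with probability tending to one the true $x$ is not a posterior mode. The Bayes success probability tends to zero, and it bounds $\min_xP_x(\wh x=x)$. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{product}:} Let $z$ and the errors $e_l$, $l\ne d-1$, be independent standard normals. For $\eta>0$, define two models by
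$$
e_1+\dots+e_{d-1}=\eta(z\pm e_d).
$$
Their precision matrices have the quadratic forms
$$
\sum_{l\ne d-1}e_l^2+\Big(\eta^{-1}\sum_{l<d}e_l\mp e_d\Big)^2 .
$$
In both models the graph is a clique on $\{1,\dots,d\}$, but $\omega_{1d}$ has opposite signs. As $\eta\to0$, every $|\rho_{kl}|$ on an edge tends to $1$ or $2^{-1/2}$. Dividing response $d-1$ by $(d-2+2\eta^2)^{1/2}$ gives unit variances in both models, and then $\lambda\to2$. This rescaling is the same in both models, so we may compare them before it is made.

Choose $n$ linearly independent columns of $X$, forming a matrix $X_0$. Assign each to one of the first $d-1$ responses, with at most $s$ per response. Give the corresponding coefficients $\beta\in\mathbb R^n$ independent $N(c,1)$ priors, and set all other coefficients to zero. Under either model $Y$ is then Gaussian, with the same mean and with a covariance that is continuous in $\eta$ and free of $c$.

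At $\eta=0$ the two covariances coincide and are nonsingular. Indeed, the sum of the first $d-1$ responses is $X_0\beta$, which is nondegenerate, and given $\beta$ the responses other than $d-1$ have identity covariance. The total variation distance between the two laws of $Y$ therefore tends to zero as $\eta\to0$, uniformly in $c$. The prior probability that the rescaled $B$ lies in $\cB(s,b)$ tends to one as $c\to\infty$. Hence no estimator can determine the sign of $\omega_{1d}$ with probability bounded below by a constant greater than $1/2$. \hfill$\Box$

\section*{References}
{\small
\begin{description}\setlength{\itemsep}{0pt}
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). {\it Concentration Inequalities}. Oxford.
\item Butucea, C., Ndaoud, M., Stepanova, N. and Tsybakov, A. (2018). Variable selection with Hamming loss. {\it Ann. Statist.} 46.
\item Cai, T., Li, H., Liu, W. and Xie, J. (2013). Covariate-adjusted precision matrix estimation with an application in genetical genomics. {\it Biometrika} 100.
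\item Chen, M., Ren, Z., Zhao, H. and Zhou, H. (2016). Asymptotically normal and efficient estimation of covariate-adjusted Gaussian graphical model. {\it J. Amer. Statist. Assoc.} 111.
\item Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. {\it Handbook of the Geometry of Banach Spaces}, Vol. 1.
\item Davies, M. and Eldar, Y. (2012). Rank awareness in joint sparse recovery. {\it IEEE Trans. Inform. Theory} 58.
\item Gao, M., Tai, W. M. and Aragam, B. (2023). KL-BSS: Rethinking optimality for neighbourhood selection in structural equation models. arXiv:2306.02244.
\item Gao, Z. and Stoev, S. (2020). Fundamental limits of exact support recovery in high dimensions. {\it Bernoulli} 26.
\item Jankov\'a, J. and van de Geer, S. (2015). Confidence intervals for high-dimensional inverse covariance estimation. {\it Electron. J. Stat.} 9.
\item Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. {\it J. Mach. Learn. Res.} 15.
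\item Jin, J., Zhang, C.-H. and Zhang, Q. (2014). Optimality of graphlet screening in high dimensional variable selection. {\it J. Mach. Learn. Res.} 15.
\item Ledoux, M. and Talagrand, M. (1991). {\it Probability in Banach Spaces}. Springer.
\item Lee, W. and Liu, Y. (2012). Simultaneous multiple response regression and inverse covariance matrix estimation via penalized Gaussian maximum likelihood. {\it J. Multivariate Anal.} 111.
\item Misra, S., Vuffray, M. and Lokhov, A. (2020). Information theoretic optimal learning of Gaussian graphical models. {\it COLT}.
\item Ndaoud, M. and Tsybakov, A. (2020). Optimal variable selection and adaptive noisy compressed sensing. {\it IEEE Trans. Inform. Theory} 66.
\item Perrot-Dock\`es, M., L\'evy-Leduc, C., Sansonnet, L. and Chiquet, J. (2018). Variable selection in multivariate linear models with high-dimensional covariance matrix estimation. {\it J. Multivariate Anal.} 166.
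\item Rothman, A., Levina, E. and Zhu, J. (2010). Sparse multivariate regression with covariance estimation. {\it J. Comput. Graph. Statist.} 19.
\item Spielman, D. and Srivastava, N. (2012). An elementary proof of the restricted invertibility theorem. {\it Israel J. Math.} 190.
\item Tropp, J. (2004). Greed is good: algorithmic results for sparse approximation. {\it IEEE Trans. Inform. Theory} 50.
\item Wang, J. (2013). Joint estimation of sparse multivariate regression and conditional graphical models. arXiv:1306.4410.
\item Wang, W., Wainwright, M. and Ramchandran, K. (2010). Information-theoretic bounds on model selection for Gaussian Markov random fields. {\it ISIT}.
\item Yin, J. and Li, H. (2011). A sparse conditional Gaussian graphical model for analysis of genetical genomics data. {\it Ann. Appl. Stat.} 5.
\item Zellner, A. (1962). An efficient method of estimating seemingly unrelated regressions and tests for aggregation bias. {\it J. Amer. Statist. Assoc.} 57.
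\item Zhang, C.-H. and Zhang, S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. {\it J. R. Stat. Soc. B} 76.
\end{description}}

\end{document}
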